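# RECOVERING ACCURACY CHANGE FROM DISSENT: EXPONENTIAL IDENTIFICATION LIMITS UNDER A SHARED-ERROR MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When pre-advice judgments go unrecorded, final decisions do not determine how much AI advice changed people's accuracy. A recent analysis recovers this change on incorrectly advised items by assuming that human errors are uniform over the wrong labels, an assumption its own data reject. We determine how far such recovery extends when errors instead follow an unknown, item-specific profile shared by people and the AI. We assume label-independent adoption, one recommendation per item shown to many people, and an AI whose odds of being correct are an unknown constant multiple (at least one) of the human odds. The overall accuracy change is then not point identified in general, but the ambiguity is exponentially small when errors are spread over many labels. If the $M$ wrong labels differ in popularity by at most a factor $\Lambda$, the worst-case width is $((\Lambda-1)/(\Lambda+1))^M$ up to absolute constants. If an item's most popular wrong label takes a share $\beta\le1/2$ of its errors, one rule has error at most $20\,\mathbb E e^{-c_*/\beta}$, where $c_*=1.278\ldots$ solves $c=1+e^{-c}$, and no larger exponent is attainable. With many labels, shares at most $b$, and only $2k-1$ wrong dissenting answers per item, the worst-case width is $(\Theta(kb))^k$ for $kb\le1/24$.

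## 1 INTRODUCTION

A person who ends up agreeing with an AI may have been persuaded or may have agreed from the start. Anonymous (2027, Proposition 1) shows that this ambiguity leaves a range of accuracy changes as wide as the agreement rate. That paper also shows how people who dissent can resolve part of it. Suppose adoption does not depend on the initial label and errors are uniform over the wrong labels, as in the cognitive model of Tejeda et al. (2022). The popularity of the other wrong labels then reveals how many people already held the recommended wrong label (Proposition 7 there).

However, some mistakes are more tempting than others, and the paper's object-recognition data reject uniformity. Its fallback is to bound the share of errors that fall on the recommended label (Proposition 8 there). A share between $0$ and $b$ can leave a width of order $b$. Neither result narrows the range on correctly advised items.

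A natural replacement for uniformity is that the AI is tempted by the same wrong labels as people. Its recommendation then tends to conceal the most popular mistakes, so the dissenters are a systematically distorted sample. This raises our question: how much of the concealed mass can any method recover?

We answer it in a model where the AI is one more respondent, with its own unknown skill. No item reveals its own concealed mass. Across items, however, explicit signed scores cancel almost all of the distortion, and explicit pairs of populations show that the rest cannot be removed. Under the assumptions of Section 2, our contributions are:

- We determine the worst-case width, up to absolute constants, for every number of labels and every bound on the imbalance between wrong labels (Theorem 1). The target includes correctly advised items, and no pre-advice data are used.
- For answer spaces with arbitrarily rare labels, we find the optimal exponent $c_*$ with which the error can decay in $1/\beta$ (Theorem 2).
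- For finitely many respondents and small error shares, we prove matching bounds: every two additional wrong dissents per item gain one power of $b$, until the exponential scale is reached (Theorem 3 and Corollary 1).

## 2 FINAL DECISIONS UNDER SHARED ERRORS

Each item has labels $\{0,1,\dots,M\}$, with $M\ge2$, numbered so that the truth is $y=0$. Write $\hat y_{\rm h}$, $\hat y_{\rm a}$ and $\hat y$ for the pre-advice judgment, the recommendation and the final decision. The target is

$$\Delta=\Pr(\hat y=y)-\Pr(\hat y_{\rm h}=y).$$

An item is described by an unobserved vector of *error odds* $w\in[0,\infty)^M$ with at least two positive entries. Put

$$S=\sum_l w_l,\qquad q=\frac1{1+S},\qquad \beta=\frac{\max_l w_l}{S}.$$

A pre-advice judgment is correct with probability $q$ and equals the wrong label $l$ with probability $qw_l$. Thus $\beta$ is the largest error share. The distribution of $w$ across items is unknown and has no parametric form. We make two assumptions throughout.

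**Shared errors.** Each item receives a single recommendation, with

$$\Pr(\hat y_{\rm a}=0\mid w)=\frac{\gamma}{\gamma+S},\qquad \Pr(\hat y_{\rm a}=l\mid w)=\frac{w_l}{\gamma+S},\tag{1}$$

for an unknown constant $\gamma\ge1$. This is a nominal response model (Bock, 1972) in which the AI has $\gamma$ times the human odds of being correct.

**Label-independent adoption.** Given the item and its recommendation, people act independently. Each draws a pre-advice judgment as above, adopts the recommendation with probability $\alpha<1$, and otherwise keeps the judgment. The unknown $\alpha$ may depend arbitrarily on the item and the recommendation, but not on the judgment.

A *population* specifies the distribution of $w$, the constant $\gamma$ and the adoption probabilities. A *dissent* is a final decision that differs from the recommendation. Under wrong advice $a$, dissents are i.i.d. with probabilities proportional to $(1,w_{-a})$, where $w_{-a}$ omits coordinate $a$. Under correct advice their probabilities are proportional to $w$.

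**Records.** We consider two kinds of final-only record for an item.

- A *complete record* contains the recommendation and the distribution of final decisions. Propositions 7 and 8 of Anonymous (2027) use the same information within each context.
- An *order-$k$ panel* contains the recommendation and the successive final decisions up to and including the $(2k-1)$th wrong dissent.

The auditor knows the distribution of records across items. For a class of populations, the *worst-case width* is the supremum of $|\Delta-\Delta'|$ over pairs in the class with the same record distribution. We denote it by $W$ for complete records and by $W_k$ for order-$k$ panels.

## 3 NARROWING THE BOUNDS WITH DISSENT

We first reduce the problem to constructing two scores. A *score* is a statistic of the dissents on an incorrectly advised item, set to zero on correctly advised items. If its conditional mean is $\varphi(w_{-a})$, then by Eq. 1 its overall mean is

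$$\mathbb E\left[\frac{L\varphi(w)}{\gamma+S}\right],\qquad\text{where}\quad L\varphi(w):=\sum_{a=1}^M w_a\,\varphi(w_{-a}).\tag{2}$$

**Lemma 1 (Two scores suffice).** *Suppose two integrable scores have conditional means $\varphi_0,\varphi_1$ satisfying*

$$|L\varphi_0(w)-1|\le\varepsilon(w),\qquad |L\varphi_1(w)-q|\le\varepsilon(w).\tag{3}$$

*Let $\hat A_0,\hat A_1$ be their overall means. Let $\hat R$ be $\hat A_1/\hat A_0$ clipped to $[0,1]$, with $\hat R=0$ if $\hat A_0\le0$. Then*

$$\hat\Delta:=\Pr(\hat y=y)-\Pr(\hat y_{\rm a}=y)\,\hat R-\hat A_0+\hat A_1$$

*satisfies $|\hat\Delta-\Delta|\le2(1+1/\gamma)\,\mathbb E\varepsilon\le4\,\mathbb E\varepsilon$.*

The rule needs neither $\gamma$ nor the adoption probabilities. Constancy of $\gamma$ is used only to reach the correctly advised items (Appendix A.1).

### 3.1 Bounded Imbalance Between Wrong Labels

The simplest relaxation of uniformity lets wrong labels differ in popularity by a bounded factor.

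**Theorem 1 (Width under bounded imbalance).** *Let $\Lambda\ge1$ and $r=(\Lambda-1)/(\Lambda+1)$. Over populations with $\max_l w_l\le\Lambda\min_l w_l$ on every item,*

$$\tfrac14\,r^M\le W\le18\,r^M.$$

Uniform errors ($\Lambda=1$) are therefore the only case in this family that guarantees point identification. At a fixed $\Lambda>1$, bounding the concealed share item by item leaves a width of order $1/M$. Shared errors reduce it exponentially in $M$. Appendices A.3 and B.2 prove the two bounds.

### 3.2 Open-Ended Answer Spaces

Large answer spaces contain very rare labels, so no useful $\Lambda$ may exist. The next result depends only on the most popular wrong label. Let $c_*=1.278\ldots$ be the solution of $c=1+e^{-c}$.

**Theorem 2 (The optimal exponent).** *Consider complete records and populations with $\beta\le1/2$ on every item.*

*(a) There is a rule $\hat\Delta$, depending only on the record distribution, such that for every $M$ and every such population,*

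$$|\hat\Delta-\Delta|\le20\,\mathbb E\,e^{-c_*/\beta}.$$

*(b) For all $c>c_*$, $C<\infty$ and $\gamma>1$, there are an $M$ and two such populations, with this $\gamma$ and the same record distribution, for which*

$$|\Delta-\Delta'|>C\left(\mathbb E\,e^{-c/\beta}+\mathbb E'e^{-c/\beta}\right).$$

*Hence no rule satisfies (a) with a larger exponent, whatever its leading constant, even if it knows $\gamma$.*

The first score in (a) has a short formula. With $w'$ denoting the odds visible among the dissents,

$$\varphi_0(w')=\int_0^{c_*/\max_l w'_l}\ \prod_l(1-tw'_l)\,dt.$$

The operator $L$ turns the integrand into a derivative in $t$, so only exponentially small boundary terms remain. Appendices A.4 and B.2 give the proofs.

### 3.3 Finitely Many Respondents

Complete records require unlimited respondents per item. Panels admit scores computed by counting.

**Counting scores.** Read the dissents in order, and give every wrong label two counters that start at $1$.

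- Counter $0$ decreases by one whenever the label appears.
- Counter $1$ is set to zero by any appearance before the first correct dissent. It decreases by one with each later appearance.

Let $Z^j$ be the product of counter $j$ over all wrong labels. The score $\Phi_0$ adds up the current value of $Z^0$ at every correct dissent in the panel. The score $\Phi_1$ adds up $Z^1$ at every correct dissent except the first.

**Theorem 3 (Width from panels).** *Let $k\ge1$, $0<b\le1/(24k)$ and $M\ge3/b$. Over populations with $\beta\le b$ on every item,*

$$\frac1{48}\left(\frac{kb}{150}\right)^k\le W_k\le40\,(6kb)^k.$$

*The counting scores achieve the upper bound, which holds for every $M$. Their second moments, given the item and its recommendation, are at most $200(1+1/S)^2$.*

When $S$ is bounded away from zero, averages over $N$ independent items therefore estimate $\hat A_0$ and $\hat A_1$ at rate $N^{-1/2}$, uniformly in $k$ and $M$. Appendices A.5 and B.3 prove the theorem.

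**Corollary 1 (The limit of adding respondents).** *For $b\le1/24$ and $M\ge3/b$, over populations with $\beta\le b$ on every item,*

$$\tfrac1{12}\,3^{-2/b}\le W\le40\,e^{-c_*/b}.$$

*As $b\to0$, panels with $O(1/b)$ wrong dissents attain width $e^{-\Theta(1/b)}$, and panels with $o(1/b)$ wrong dissents do not.*

## 4 CONSTRUCTED EXAMPLES AND COMPARISON

**Three labels already show why ambiguity survives.** Take $M=2$. Give weights $4$ and $1$ to the odds vectors $(1,1)$ and $(2,2)$. Alternatively, give weight $2$ to each of $(1,2)$ and $(2,1)$. Now conceal a specified coordinate and multiply each weight by the concealed value, as in Eq. 2. In both cases the visible coordinate equals $1$ with weight $4$ and equals $2$ with weight $2$.

Appendix B turns such cancellations into pairs of populations that also match on correctly advised items. Each pair has the same $\gamma$ and the same agreement rate on every item. Fixing any $\gamma>1$ in advance weakens the lower bounds on $W$ and $W_k$ only by a factor logarithmic in the inverse width, with a constant depending on $\gamma$.

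**The improvement is visible with sixteen classes.** For $M=15$, imbalance $\Lambda$ confines the concealed error share to $[1/(1+14\Lambda),\,\Lambda/(\Lambda+14)]$. With these limits, the largest width in Proposition 8 of Anonymous (2027) is $(\sqrt B-1)/(\sqrt B+1)$, where $B=\Lambda(\Lambda+14)/(1+14\Lambda)$. Table 1 shows what adding Eq. 1 contributes. The advantage of our upper bound fades for larger $\Lambda$.

Table 1: **Worst-case widths for sixteen classes**, in percentage points. The values are analytic.

| $\Lambda$ | Share limits alone (incorrectly advised items) | Theorem 1 upper bound (all items) |
|---|---|---|
| 2 | 2.5 | 0.00013 |
| 3 | 4.3 | 0.055 |
| 4 | 5.8 | 0.85 |

## 5 RELATED WORK

The closest work is Anonymous (2027), which applies partial identification (Manski, 1989) to accuracy change. We take from it the target and the use of third labels, and we take label-independent adoption from Tejeda et al. (2022). Concealing a label in proportion to its popularity is the size-biased deletion studied for random partitions. Pitman (2002) computes its effect on Poisson–Kingman laws, and Gnedin et al. (2009) characterize when the deleted mass is independent of the remainder. We know of no earlier bounds on how well this operation can be inverted over a nonparametric class.

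Inferring full-menu choices from smaller menus is a related problem (Chierichetti et al., 2024; Scheid et al., 2026), and Wang (2026) gives sharp bounds under endogenously assigned menus. In our setting the missing option is selected in proportion to its own unobserved weight. Several general techniques are borrowed. Pairing approximately unbiased scores with indistinguishable mixtures follows Donoho & Liu (1991) and Polyanskiy & Wu (2019). Our product measure is a weighted version of the parity obstruction in approximate inclusion–exclusion (Linial & Nisan, 1990). Signed count estimators go back at least to Good & Toulmin (1956), and Lee & Weidner (2021) narrow treatment-effect bounds by pooling a limited number of observations.

## 6 CONCLUSION AND DISCUSSION

Under shared errors and label-independent adoption, dissent determines accuracy change up to an ambiguity that is exponentially small in $1/\beta$, and no method removes that ambiguity in general. The lower bounds carry over to every larger model. The upper bounds depend on our assumptions, which we have not tested on data. In particular, Anonymous (2027, Appendix E.3.2) reports evidence against label-independent adoption as well as against uniform errors, and we relax only the latter. One quantitative question remains open. Theorem 2 gives the exact exponent for bounds averaged over items, but under a hard cap on $\beta$, Corollary 1 locates the exponent only between $c_*$ and $2\log3$.

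---

**Appendix roadmap.** Appendix A proves Lemma 1 and verifies Eq. 3 for each family of scores. Appendix B constructs the indistinguishable populations and proves Corollary 1. A rule whose error is at most $x$ throughout a class shows that the width of that class is at most $2x$.

## A PROOFS OF THE UPPER BOUNDS

### A.1 From scores to accuracy change

**Proof of Lemma 1.** Let $A_0=\mathbb E[1/(\gamma+S)]$, $A_1=\mathbb E[q/(\gamma+S)]$ and $R=A_1/A_0\in[0,1]$. Then $\Pr(\hat y_{\rm a}=y)=\gamma A_0$. Since $Sq=1-q$,

$$\Pr(\hat y_{\rm h}=y)=\mathbb E\frac{\gamma q+1-q}{\gamma+S}=\Pr(\hat y_{\rm a}=y)\,R+A_0-A_1.$$

Equations 2 and 3 give $|\hat A_j-A_j|\le\eta$, where $\eta:=\mathbb E[\varepsilon/(\gamma+S)]\le\mathbb E\varepsilon/\gamma$.

We claim that $A_0|\hat R-R|\le2\eta$. If $\hat A_0\le0$, then $A_0\le\eta$ and the claim follows. Suppose $\hat A_0>0$. If $\hat R>R$, then $\hat R>0$, so $\hat R\hat A_0\le\hat A_1$ and hence $\hat RA_0-A_1\le2\eta$. If $\hat R<R$, then $\hat R<1$, so $\hat R\hat A_0\ge\hat A_1$ and hence $A_1-\hat RA_0\le2\eta$. This proves the claim, and therefore $|\hat\Delta-\Delta|\le2\gamma\eta+2\eta$. □

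If $\gamma$ varies with the item, $A_0-A_1$ still equals $\Pr(\hat y_{\rm h}=y,\ \hat y_{\rm a}\ne y)$. The contribution of incorrectly advised items to $\Delta$ is then still recovered to within $2\eta$.

### A.2 An approximate inverse of deletion

For $s,t\ge0$ and a vector $w$ of any length, put

$$P_s(t;w)=\prod_l\left(e^{-sw_l}-tw_l\right).$$

Given a cutoff function $T_s\ge0$, define

$$J_s(w')=\int_0^{T_s(w')}P_s(t;w')\,dt,\qquad \varphi_0=J_0,\qquad \varphi_1=\int_0^\infty e^{-s}J_s\,ds.$$

A complete record with wrong advice $a$ determines $w_{-a}$, so both scores can be computed from it.

The product rule gives $\sum_aw_aP_s(t;w_{-a})=-\partial_tP_s(t;w)$. Integrating up to $T=T_s(w)$ yields

$$LJ_s(w)-e^{-sS}=-P_s(T;w)+\sum_aw_a\int_T^{T_s(w_{-a})}P_s(t;w_{-a})\,dt.\tag{4}$$

Also $q=\int_0^\infty e^{-s}e^{-sS}ds$. So Eq. 3 holds whenever the right side of Eq. 4 has absolute value at most $\varepsilon(w)$ for all $s\ge0$.

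### A.3 Upper bound in Theorem 1

For a vector with minimum $u$ and maximum $v$, take

$$T_s=\frac{e^{-su}+e^{-sv}}{u+v}.$$

This cutoff decreases in both $u$ and $v$. The function $f_t(x)=e^{-sx}-tx$ decreases in $x$, and $T_s$ is the zero of the decreasing map $t\mapsto f_t(u)+f_t(v)$. At $T=T_s(w)$,

$$f_T(u)=-f_T(v)=r_s:=\frac{ve^{-su}-ue^{-sv}}{u+v}.\tag{5}$$

The derivative of $r_s$ in $s$ is $-uv(e^{-su}-e^{-sv})/(u+v)\le0$. Hence $0\le r_s\le(v-u)/(v+u)\le r$, and $|P_s(T;w)|\le r^M$.

Deleting a coordinate changes the cutoff only in two cases.

- *The coordinate is the unique maximum.* The cutoff rises to some $T'$. For $t\in[T,T']$, the new maximum $v'$ satisfies $f_t(u)+f_t(v')\ge0$. Every remaining factor therefore has absolute value at most $f_t(u)=r_s-(t-T)u$. The corresponding term of Eq. 4 has absolute value at most
$$v\int_0^\infty(r_s-xu)_+^{M-1}dx\le\frac vu\cdot\frac{r^M}M.$$
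- *The coordinate is the unique minimum.* The cutoff falls to some $T''$. For $t\in[T'',T]$, the new minimum $u'$ satisfies $f_t(u')+f_t(v)\le0$. Every remaining factor has absolute value at most $-f_t(v)=r_s-(T-t)v$. The term has absolute value at most $(u/v)\,r^M/M$.

Thus Eq. 3 holds with $\varepsilon=r^M\{1+(\Lambda+\Lambda^{-1})/M\}$. The scores are integrable because $|J_s(w')|\le1/\min_lw'_l$, which gives $L|\varphi_j|\le M\Lambda$.

If $\Lambda\le M$, then $\varepsilon\le\frac94r^M$, and Lemma 1 gives $W\le18r^M$. If $\Lambda>M$, then $r^M\ge((M-1)/(M+1))^M\ge1/9$, and the trivial bound $W\le1$ suffices. □

### A.4 Proof of Theorem 2(a)

For $x\ge0$,

$$1-(s+t)x\le e^{-sx}-tx\le e^{-sx}(1-tx)\le e^{-(s+t)x}.$$

By the definition of $c_*$, we have $1-z\ge-e^{-z}$ for $0\le z\le c_*$. Consequently

$$|e^{-sx}-tx|\le e^{-(s+t)x}\qquad\text{whenever }(s+t)x\le c_*.\tag{6}$$

Take $T_s(w)=(c_*/v-s)_+$, where $v=\max_lw_l$. If $T>0$, Eq. 6 gives $|P_s(T;w)|\le e^{-c_*S/v}=e^{-c_*/\beta}$. If $T=0$, then $s\ge c_*/v$, and $P_s(0;w)=e^{-sS}$ obeys the same bound.

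The cutoff can change only when a unique maximum is deleted, and it then rises. On the added interval, $s+t\ge c_*/v$ and Eq. 6 applies to every remaining coordinate. The sum in Eq. 4 therefore has absolute value at most

$$v\int_{c_*/v}^\infty e^{-z(S-v)}dz=\frac{\beta}{1-\beta}\,e^{c_*}e^{-c_*/\beta}.$$

Since $\beta\le1/2$ and $e^{c_*}<4$, Eq. 3 holds with $\varepsilon=5e^{-c_*/\beta}$. Equation 6 also gives $|J_s(w_{-a})|\le1/(S-w_a)$, so $L|\varphi_j|\le2$ and the scores are integrable. Lemma 1 completes the proof. □

### A.5 Upper bound in Theorem 3

Put $n=2k-1$ and $\xi=enb$, so that $\xi\le6kb\le1/4$.

**A collision bound.** For a word of wrong labels, let $V$ be the product of $N_l-1$ over the labels that occur, where $N_l$ is the number of occurrences. The empty word has $V=1$. Both counters of an occurring label have absolute value at most $N_l-1$, so $|Z^j|\le V$.

Let $m_h$ be the mean of $V$ for $h\le n$ independent labels drawn with probabilities $w_l/S\le b$. A given equality pattern with $c$ blocks has probability at most $b^{h-c}$. Patterns with a singleton have $V=0$. A block of size $N\ge2$ contributes $N-1\le(N-1)!$, which is its number of cyclic orders. Hence

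$$m_h\le\sum_{\pi}b^{\,h-\mathrm{cycles}(\pi)},$$

where $\pi$ ranges over the permutations of $h$ points with no fixed point.

For such permutations, $i=h-\mathrm{cycles}(\pi)\ge h/2$. The number of permutations with $h-i$ cycles is the $i$th elementary symmetric function of $1,\dots,h-1$. For $i\ge h/2>0$ it is at most $(h^2/2)^i/i!\le(eh)^i$. Summing a geometric series, and noting that $m_0=1$, gives

$$m_h\le2\xi^{\lceil h/2\rceil}\qquad(0\le h\le n).\tag{7}$$

**Coupling the recommendations.** Run independent Poisson processes with rate $1$ for the correct label and rate $w_l$ for each wrong label $l$. Ignoring process $a$ produces the dissent sequence under advice $a$.

Run the counters on all processes. Let $Z^j(t)$ be their full product at time $t$, and let $Z^j_{-a}(t)$ omit label $a$. Let $N_{-a}(t)$ count the wrong arrivals with labels other than $a$. Put $\tau_0=0$, and let $\tau_1$ be the time of the first correct arrival. Under advice $a$, the score $\Phi_j$ is the sum over correct arrival times $t$ of

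$$G^j_a(t)=\mathbf 1\{t>\tau_j\}\,\mathbf 1\{N_{-a}(t-)<n\}\,Z^j_{-a}(t-).$$

This process is predictable and bounded, and it vanishes after a time of finite mean. The expected sum of such a process over the arrivals of one label equals that label's rate times $\mathbb E\int G_a^j(t)\,dt$. Applying this to the correct label shows that the conditional mean of $\Phi_j$ is $\varphi_j(w_{-a})=\mathbb E\int G_a^j(t)\,dt$. Applying it to label $a$ and summing over $a$ then gives

$$L\varphi_j(w)=\mathbb E\sum_{i\ge1}G^j_{a_i}(t_i),\tag{8}$$

where $t_1<t_2<\cdots$ are all the wrong arrival times and $a_1,a_2,\dots$ are their labels.

**The first $n$ terms telescope.** For $i\le n$, the condition $N_{-a_i}(t_i-)<n$ holds automatically. An arrival after $\tau_j$ lowers one counter by one, so

$$G^j_{a_i}(t_i)=\mathbf 1\{t_i>\tau_j\}\,\{Z^j(t_i-)-Z^j(t_i)\}.$$

These terms sum to $Z^j(\tau_j)-Z^j(t_n)$. This remains true when $j=1$ and $\tau_1>t_n$, since both sides are then zero. Now $Z^0(\tau_0)=1$, while $Z^1(\tau_1)=\mathbf 1\{\tau_1<t_1\}$ has mean $q$. By Eq. 7, $\mathbb E|Z^j(t_n)|\le m_n\le2\xi^k$.

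**The remaining terms are small.** For $i>n$, a nonzero term requires that exactly $h<n$ of $a_1,\dots,a_{i-1}$ differ from $a_i$. Its absolute value is then at most $V$ of those $h$ labels. Put $p=i-1-h\ge n-h$. For given $i$ and $h$, the expected absolute contribution is at most

$$\binom{h+p}{p}\sum_a\left(\frac{w_a}{S}\right)^{p+1}m_h\le(nb)^p\,m_h,$$

using $\binom{h+p}p\le(h+1)^p$. We have $\lceil h/2\rceil+n-h\ge k$ for $h<n$. Summing over $p$ and $h$ therefore bounds these terms by

$$\sum_{h<n}2(\xi/e)^{n-h}\cdot2\xi^{\lceil h/2\rceil}\le\frac{4\xi^k}{e-1}.$$

Thus Eq. 3 holds with $\varepsilon=5(6kb)^k$.

**Second moments.** Fix $w$ and wrong advice $a$, and let $S'=S-w_a\ge23S/24$. Let $C_h$ be the number of correct dissents preceded by exactly $h$ wrong ones. Let $V_h$ be $V$ of the first $h$ wrong dissents. Then $|\Phi_j|\le\sum_{h<n}C_hV_h$.

The variable $C_h$ is independent of $V_h$ and geometric with mean $1/S'$, so $\mathbb EC_h^2\le2(1+1/S')^2$. Wrong dissents have label probabilities at most $b'=24b/23$. Since $(N-1)^2\le2^{N-1}(N-1)!$, the proof of Eq. 7 applies to $V_h^2$ with $2b'$ in place of $b$. As $2enb'\le4e/23<1/2$, it gives $\mathbb EV_h^2\le2\cdot2^{-h/2}$. Minkowski's inequality yields

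$$\|\Phi_j\|_2\le\frac{2(1+1/S')}{1-2^{-1/4}}\le14(1+1/S).$$

This proves the moment claim. It also gives integrability, because advice is wrong with probability $S/(\gamma+S)$. Lemma 1 now gives $W_k\le40(6kb)^k$. □

## B PROOFS OF THE LOWER BOUNDS

### B.1 From a signed measure to two populations

Let $Q_{a,w}$ be the distribution of the pair $(a,\text{dissent data})$ on an item with odds $w$ and wrong advice $a$. The dissent data are the dissent distribution for a complete record, and the dissent sequence for a panel. Call a finitely supported signed measure $\nu$ on odds vectors *hidden* if

$$\sum_w\nu(w)\sum_aw_a\,Q_{a,\sigma w}=0\qquad\text{for every }\sigma>0.\tag{9}$$

Write $\nu[f]=\sum_w\nu(w)f(w)$. Taking total mass in Eq. 9 shows that $\nu[S]=0$.

**Lemma 2.** *Let $\nu$ be hidden, with $|\nu|[1]=1$ and $\delta:=\nu[1]>0$. Suppose that for some $S_0>0$,*

$$S\ge S_0\text{ on the support of }\nu,\qquad|\nu|[S]\le2S_0,\qquad\delta e^{-2sS_0}\le\nu[e^{-sS}]\le\delta\quad(s\ge0).\tag{10}$$

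*Put $K=\log(e/\delta)$. For each $\gamma>1$ there are two populations with this $\gamma$, supported on rescalings of the support of $\nu$, that have the same record distribution and satisfy*

$$|\Delta-\Delta'|\ge\frac{\gamma-1}{\gamma+5K}\cdot\frac\delta4.\tag{11}$$

*If $S\le S_1$ on the support of $\nu$, then every scale-invariant $f\ge0$ satisfies $\mathbb Ef+\mathbb E'f\le(2+5KS_1/S_0)\,|\nu|[f]$.*

**Proof.** Let $\nu_1,\nu_2$ be the images of $\nu$ under multiplication by $\sigma_1=1/(2S_0)$ and $\sigma_2=4K/S_0$. Then $\nu_i[q]=\int_0^\infty e^{-s}\nu[e^{-s\sigma_iS}]\,ds$. Equation 10 and the bound $\nu[e^{-sS}]\le e^{-sS_0}$ give

$$\nu_1[q]\ge\delta\int_0^\infty e^{-2s}ds=\frac\delta2,\qquad\nu_2[q]\le\int_0^\infty\min\{\delta,e^{-4Ks}\}\,ds=\frac\delta4.$$

Using positive and negative parts, define the probability measures

$$\lambda=\nu_1^++\nu_2^-,\qquad\lambda'=\nu_1^-+\nu_2^+.$$

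Their difference is $\nu_1-\nu_2$. Since $\nu[S]=0$, both give $S$ the mean $(\sigma_1+\sigma_2)|\nu|[S]/2\le5K$. Let $Y=\gamma+\lambda[S]$, and take the item distributions

$$\mu=(\gamma+S)\lambda/Y,\qquad\mu'=(\gamma+S)\lambda'/Y.$$

Choose the adoption probabilities so that the probability of dissent is one positive constant, for all items and recommendations in both populations. This is possible because the supports are finite. Agreements then carry no information, and it remains to compare recommendations and dissent data.

By Eq. 1, the first population gives mass $\gamma\lambda(w)/Y$ to odds $w$ with correct advice. The dissent data there depend only on $w/S$, which has the same distribution under $\lambda$ and $\lambda'$. It gives mass $w_a\lambda(w)/Y$ to odds $w$ with wrong advice $a$. Equation 9 at $\sigma_1$ and $\sigma_2$ shows that the two populations match on these records too.

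Final accuracy is therefore the same in both populations. Since $(\gamma+S)q=1+(\gamma-1)q$,

$$|\Delta-\Delta'|=\mu[q]-\mu'[q]=\frac{\gamma-1}{Y}\left(\nu_1[q]-\nu_2[q]\right),$$

which proves Eq. 11. The last claim follows from $\mu[f]+\mu'[f]=|\nu|[\{2\gamma+(\sigma_1+\sigma_2)S\}f]/Y$ and $Y\ge\gamma\ge1$. □

All our classes are invariant under rescaling $w$. Letting $\gamma\to\infty$, any such class that allows the support of $\nu$ has width at least $\delta/4$.

### B.2 Complete records

For $0<u<v$, consider the signed measure with mass $v/(u+v)$ at $u$ and mass $-u/(u+v)$ at $v$. It has total variation one and mean zero. Let $\nu$ be its $M$-fold product.

For fixed $a$ and $w_{-a}$, the sum of $w_a\nu(w)$ over $w_a$ is zero, so $\nu$ is hidden. Take $S_0=Mu$. With $r_s$ as in Eq. 5,

$$\delta=r_0^M=\left(\frac{v-u}{v+u}\right)^M,\qquad|\nu|[S]=\frac{2Muv}{u+v}\le2S_0,\qquad\nu[e^{-sS}]=r_s^M.$$

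Since $r_0e^{-su}\le r_s\le r_0$, Eq. 10 holds.

**Lower bound in Theorem 1.** The case $\Lambda=1$ is trivial. Otherwise take $u=1$ and $v=\Lambda$, which gives $W\ge\delta/4=r^M/4$. □

**Proof of Theorem 2(b).** Take $v=1$. As $u\to0$,

$$\kappa:=\frac{e^{-cu}+ue^{-c}}{1-u}=1-(c-1-e^{-c})u+O(u^2).$$

Because $c>c_*$, we can fix $u\in(0,1)$ with $\kappa<1$. On the support of $\nu$ we have $1/\beta\ge S\ge Mu$. Thus $\beta\le1/2$ for large $M$, and

$$|\nu|[e^{-c/\beta}]\le|\nu|[e^{-cS}]=\left(\frac{e^{-cu}+ue^{-c}}{1+u}\right)^M=\kappa^M\delta.$$

Here $K=O(M)$, and we may take $S_1/S_0=1/u$. The populations of Lemma 2 therefore have $|\Delta-\Delta'|=\Omega(\delta/M)$, while $\mathbb Ee^{-c/\beta}+\mathbb E'e^{-c/\beta}=O(M\kappa^M\delta)$. The ratio of these quantities exceeds $C$ for large $M$. Any rule returns the same value on both populations, which gives the last sentence of the theorem. □

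### B.3 Lower bound in Theorem 3

Let $m$ be the smallest odd integer with $m\ge1/(2kb)$. Since $kb\le1/24$, we have $m\le7/(12kb)$ and $5mk+1\le3/b\le M$.

We encode signed measures as polynomials. The monomial $x^iz^j$ stands for the uniform distribution on vectors with $i$ entries equal to $1$, $j$ entries equal to $2$, and all other entries zero. Put $d=3mk$ and

$$F(x,z)=x^d\,(x^{2m}-z^m)^k,\qquad U(x,z)=\int_0^xF(x-t,\,z-2t)\,dt.$$

Let $\|U\|$ be the sum of the absolute coefficients of $U$, and let $\nu$ be the measure encoded by $U/\|U\|$.

**Support and norm.** Substitute $t=x\tau$ and expand. The terms of $U$ are indexed by $0\le i\le k$ and $0\le h\le m(k-i)$, and they equal

$$\pm\binom ki\binom{m(k-i)}h2^h\left(\int_0^1(1-\tau)^{d+2mi}\,\tau^h\,d\tau\right)x^{d+2mi+h+1}\,z^{m(k-i)-h}.$$

Such a term has $S=5mk+1-h$. With $S_0=4mk+1$, it follows that $S_0\le S\le5mk+1\le2S_0$. Every vector thus fits within $M$ labels and has $\beta\le2/S_0\le b$. Summing the absolute values gives

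$$\|U\|\le\int_0^1\{(1-\tau)^{2m}+(1+2\tau)^m\}^k(1-\tau)^d\,d\tau\le2^k\int_0^\infty e^{-mk\tau}d\tau=\frac{2^k}{mk}.$$

**The measure is hidden.** Deleting a coordinate, weighted by its value, acts on the encoding as $\partial_x+2\partial_z$. Since $U(x+\theta,z+2\theta)=\int_{-\theta}^xF(x-t,z-2t)\,dt$, we have $(\partial_x+2\partial_z)U=F$. The visible odds therefore have signed distribution $F/\|U\|$.

The measure in Eq. 9 is invariant under permutations of the wrong labels. It is thus determined by the weights of *patterns*, where a pattern specifies which dissents are correct and which wrong dissents coincide.

The polynomial $F$ describes a fixed block of $d$ labels together with $k$ further blocks. Each further block consists either of $2m$ labels with odds $1$, with sign $+$, or of $m$ labels with odds $2$, with sign $-$. Both types have total odds $2m$.

Generate each dissent by first choosing either the correct label or a block, and then choosing a label within the block. At every scale $\sigma$, the distribution of the first-stage choices does not depend on the block types. Condition on those choices. There are only $2k-1$ wrong dissents, so one of the $k$ further blocks is chosen at most once. Changing that block's type preserves the distribution of the pattern and reverses the sign. The signed sum is therefore zero, which proves Eq. 9.

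**The remaining condition in Eq. 10.** With $x=e^{-s}\in(0,1]$, we have $\nu[e^{-sS}]=U(x,x^2)/\|U\|$. The substitution $p=x-t$ gives

$$U(x,x^2)=\int_0^x\{p^{2m}-(2p-2x+x^2)^m\}^k\,p^d\,dp.$$

For $0\le p\le x\le1$ we have $2p-1\le2p-2x+x^2\le p^2$. Because $m$ is odd, the expression in braces lies between $0$ and $p^{2m}-(2p-1)^m$. The latter is nonnegative on $[0,1]$, so $U(x,x^2)\le U(1,1)$.

The substitution $t=x\tau$ gives

$$U(x,x^2)=x^{5mk+1}\int_0^1\{(1-\tau)^{2m}-(1-2\tau/x)^m\}^k(1-\tau)^d\,d\tau\ \ge\ x^{2S_0}\,U(1,1),$$

where we used $1-2\tau/x\le1-2\tau\le(1-\tau)^2$. Hence Eq. 10 holds.

**The size of $\delta$.** For $0\le\tau\le1/(4m)$,

$$(1-\tau)^{2m}-(1-2\tau)^m\ge m\tau^2(1-2\tau)^{m-1}\ge\frac{m\tau^2}2,\qquad(1-\tau)^{3m}\ge\frac14.$$

The integrand of $U(1,1)$ is nonnegative on $[0,1]$, so

$$U(1,1)\ge\int_0^{1/(4m)}\left(\frac{m\tau^2}8\right)^kd\tau=\frac{(128m)^{-k}}{4m(2k+1)}.$$

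Dividing by $\|U\|$ and using $m\le7/(12kb)$ gives

$$\delta\ge\frac{(256m)^{-k}}{12}\ge\frac1{12}\left(\frac{kb}{150}\right)^k.$$

Lemma 2 gives $W_k\ge\delta/4$. □

### B.4 Proof of Corollary 1

The upper bound follows from Theorem 2(a). For the lower bound, use the product measure of Appendix B.2 with $u=1$ and $v=2$ on $M_0=\lceil2/b\rceil\le M$ labels, and give all other labels odds zero. Those labels are never recommended, so the measure remains hidden. Its support has $\beta\le2/M_0\le b$, and $\delta=3^{-M_0}\ge3^{-2/b}/3$. Lemma 2 gives the stated bound.

Finally, Theorem 3 with $k=\lfloor1/(24b)\rfloor$ gives $W_k=e^{-\Theta(1/b)}$. If instead $kb\to0$, its lower bound gives $\log(1/W_k)\le k\log(150/(kb))+\log48=o(1/b)$. □
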